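\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{Id}}

\title{Short proofs of the near-optimality of a particle filter with selection and of an estimation--control decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three theorems of Flayac, Dahia, H\'eriss\'e and Jean on coupled estimation and control. Two of them concern a particle filter that rejects clouds of low average likelihood. We show that, at each fixed time $k\geq1$ and for every number $N$ of particles, its conditional Mean Square Error exceeds the optimal one by at most $C/N$. The hypotheses are that the likelihood decays at least quadratically in the state and that the rejection threshold is positive and below the true predictive likelihood. When they hold uniformly in the observations, which is restrictive, the total Mean Square Error obeys a bound of the same form. These hypotheses are weaker than the original ones, and the original rate was $N^{-1/2}$. One deterministic inequality handles both the rejections and the unbounded test function. The third theorem splits the coupled problem into an estimation step and a control step. It follows from a comparison of costs, its converse part requiring a finite optimal value.
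\end{abstract}

\section{Introduction}

A controller that sees a system through noisy measurements must estimate the state while steering it. This is the usual situation in navigation and in process control \cite{ristic,mesbah}. The two tasks interact, because the controls affect the quality of later measurements \cite{barshalom}. Flayac, Dahia, H\'eriss\'e and Jean \cite{FDHJ} place both in one optimisation problem and obtain two kinds of results.

First, they show that a particle filter nearly solves the estimation part for the Mean Square Error (MSE), both conditionally on the observations and on average over them \cite[Theorems 5.3 and 5.5]{FDHJ}. This is the technical core of their work. The standard $L^2$ estimates \cite{delmoralguionnet,crisandoucet} have short proofs \cite{rebeschini,law}, but they concern bounded test functions, and the posterior mean is the integral of an unbounded one. Unbounded functions have been treated under moment conditions for importance sampling \cite{agapiou}, and under drift conditions for particle systems \cite{whiteley,dgj}. The result closest to ours is that of Hu, Sch\"on and Ljung \cite{hsl08,hsl11}, extended to other importance distributions in \cite{mbalawata}. It concerns a filter that redraws its particles until their average likelihood reaches a threshold, and it is the result invoked in \cite{FDHJ}. That route estimates the probability of a rejection and the effect of conditioning on acceptance, and it propagates the moments of the particles along with the error. It leads to two coupled recursions and a minimal number of particles \cite[Lemma 5.2]{FDHJ}, all of which must be bounded again for the total MSE.

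Secondly, they show that the coupled problem splits into an estimation problem and a control problem whose cost contains the optimal estimation error \cite[Theorem 4.1]{FDHJ}. Their argument goes through a Bellman equation on the space of probability measures.

In this paper, the three theorems are proved without the convergence theorem of \cite{hsl11} and without dynamic programming. For the filter, the point is that the redrawn particles need not be analysed at all. Since the likelihood decays quadratically, \emph{any} cloud that passes the test gives a posterior mean in a fixed ball. The error after a rejection is therefore bounded. Moreover, a rejection occurs only when the first cloud misestimates the predictive likelihood by a fixed margin. Hence, rejection or not, the error is at most a constant times the errors of the \emph{first} cloud on two \emph{bounded} functions. This is Lemma~\ref{lem:det}, and it is the only ingredient for which we claim novelty. With it, the textbook induction for bounded functions applies. At a fixed time $k\geq1$, the excess conditional MSE is then $O(1/N)$, provided the threshold is positive and below the true predictive likelihood. The same holds for the total MSE if the decay, the threshold and the margin are uniform in the observations.

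The other ingredients are borrowed. The selection step, its use to control denominators and the decay condition come from \cite{hsl08,hsl11}. The induction and the identity for a difference of ratios are those of \cite{crisandoucet,rebeschini}. Treating a small denominator as a separate case is a common device; see for instance \cite{dgj}. The rate improves on \cite{FDHJ} because the orthogonality of the conditional mean \cite{anderson} replaces Young's inequality.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:setup} describes the model. Section~\ref{sec:coupled} proves the decomposition. Section~\ref{sec:pf} states the results on the filter, whose proofs are in the appendices.

\section{Notations}\label{sec:not}

All functions, policies and algorithmic rules are measurable. The Euclidean norm is $\nm{\cdot}$, and $\mathcal P$ is the set of probability measures on $\R^{n_x}$. For a scalar or vector-valued function $\psi$, we write $\br{\mu}{\psi}=\int\psi\,\mathrm d\mu$. A \emph{cloud} is a family $x^1,\dots,x^N$ of points, and its empirical measure is $N^{-1}\sum_i\delta_{x^i}$. The identity of $\R^{n_x}$ is $\Id$, its coordinates are $\phi_1,\dots,\phi_{n_x}$, and
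\[
w(x)=1+\nm{x}^2 .
\]
We abbreviate ``almost all'' to a.a.

\section{Elements of filtering and estimation}\label{sec:setup}

\subsection{Setup}

The model is that of \cite{FDHJ}. The state $X_k\in\R^{n_x}$ is a controlled Markov chain with transition density $K(\cdot,X_k,U_k)$. The observation $Y_k\in\R^{n_y}$ is drawn from the density $\rho(\cdot,X_k)$. The control $U_k$ is a function of the information vector $I_k=(Y_0,U_0,\dots,U_{k-1},Y_k)$. The law of $X_k$ given $I_k$ is $\mu_k$, and $\mu_0$ is known.

Given a value $i_k$ of $I_k$, with $k\geq1$, put $\rho_k=\rho(y_k,\cdot)$ and
\[
K_k\psi(x)=\int\psi(x')K(x',x,u_{k-1})\,\mathrm dx',\qquad
\br{\Psi_k(\nu)}{\psi}=\frac{\br{\nu}{\rho_k\psi}}{\br{\nu}{\rho_k}} .
\]
Define $\nu K_k$ by $\br{\nu K_k}{\psi}=\br{\nu}{K_k\psi}$. The filtering equations and the predictive likelihood $z_k$ are
\begin{equation}\label{eq:filter}
\mu_{k|k-1}=\mu_{k-1}K_k,\qquad \mu_k=\Psi_k(\mu_{k|k-1}),\qquad z_k=\br{\mu_{k|k-1}}{\rho_k}.
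\end{equation}

\subsection{Optimal estimation}

The optimal conditional MSE is $e^{cond}_{k,*}(i_k)=\min_{a}\br{\mu_k}{\nm{\cdot-a}^2}$. If $\mu_k$ has a finite second moment, set $\widehat X_k^*=\br{\mu_k}{\Id}$. Expanding the square gives
\begin{equation}\label{eq:pyth}
\br{\mu_k}{\nm{\cdot-a}^2}=e^{cond}_{k,*}(i_k)+\nm{a-\widehat X_k^*}^2\qquad\text{for all }a\in\R^{n_x}.
\end{equation}
If the second moment is infinite, so is the left-hand side for every $a$. The optimal total MSE is $e^{tot}_{k,*}=E[e^{cond}_{k,*}(I_k)]$.

\section{The coupled estimation and control problem}\label{sec:coupled}

\subsection{Formulation}

Let $\tilde g^c(\mu,u)\geq0$ be a control cost, $\tilde g^e(\mu,\hat x)\geq0$ an estimation cost and $\alpha\in(0,1]$ a discount factor. Policies $\pi^c$ and $\pi^e$ are maps on $\mathcal P$ that produce $U_k=\pi^c(\mu_k)$ and $\widehat X_k=\pi^e(\mu_k)$. As in \cite{FDHJ}, we assume that the estimation problem has a solution, that is, a policy $\pi^e_*$ with
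\[
\tilde g^e(\mu,\pi^e_*(\mu))=\tilde g^e_*(\mu):=\min_{\hat x}\tilde g^e(\mu,\hat x)\qquad\text{for all }\mu\in\mathcal P .
\]
Fix $\mu_0=\mu$. The coupled problem and the reduced control problem consist in minimising, respectively,
\begin{align*}
J(\pi^c,\pi^e)&=E\sum_{k\geq0}\alpha^k\big(\tilde g^c(\mu_k,U_k)+\tilde g^e(\mu_k,\widehat X_k)\big),\\
J_*(\pi^c)&=E\sum_{k\geq0}\alpha^k\big(\tilde g^c(\mu_k,U_k)+\tilde g^e_*(\mu_k)\big).
\end{align*}

\subsection{Decomposition}

\begin{theorem}[{\cite[Theorem 4.1]{FDHJ}}]\label{thm:split}
The two problems have the same value $\widetilde V(\mu)$. The pair $(\pi^c,\pi^e)$ minimises $J$ if $\pi^c$ minimises $J_*$ and, under $\pi^c$,
\begin{equation}\label{eq:estopt}
\tilde g^e(\mu_k,\pi^e(\mu_k))=\tilde g^e_*(\mu_k)\quad\text{almost surely, for all }k\geq0 .
\end{equation}
If $\widetilde V(\mu)<\infty$, these two conditions are also necessary.
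\end{theorem}

\begin{proof}
The law of $(\mu_k,U_k)_{k\geq0}$ does not depend on $\pi^e$. Comparing the sums term by term gives
\[
J(\pi^c,\pi^e)\geq J_*(\pi^c)=J(\pi^c,\pi^e_*).
\]
So the values agree, and a pair is optimal exactly when $J(\pi^c,\pi^e)=J_*(\pi^c)=\widetilde V(\mu)$. The first of these equalities follows from \eqref{eq:estopt}. If it holds with finite sides, the nonnegative gaps $\tilde g^e(\mu_k,\widehat X_k)-\tilde g^e_*(\mu_k)$ have zero expectation, which is \eqref{eq:estopt}.
\end{proof}

\begin{remark}
The statement in \cite{FDHJ} does not spell out ``almost surely'' or the finiteness of $\widetilde V(\mu)$, but the converse needs both. The cost ignores the values of $\pi^e$ on a set that is never visited, and every pair is optimal when $\widetilde V(\mu)=\infty$. If one pair is optimal with finite value for every initial law, then \eqref{eq:estopt} at $k=0$ shows that $\pi^e$ is optimal at every $\mu$.
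\end{remark}

\section{Particle filtering with selection and near-optimality}\label{sec:pf}

\subsection{The particle filter}

Let $\theta_k>0$ be thresholds, which may depend on $i_k$. A measure $\nu\in\mathcal P$ \emph{passes the test} at time $k$ if $\br{\nu}{\rho_k}\geq\theta_k$. Let $(a_{ij})$ be an $N\times N$ doubly stochastic matrix; the identity matrix is the usual choice. The filter starts from $N$ independent samples $x_0^i$ of $\mu_0$. For $k\geq1$ it performs three steps.
\begin{enumerate}
\item \emph{Prediction.} Given the past, draw $N$ points independently, the $i$th from $\sum_j a_{ij}K(\cdot,x_{k-1}^j,u_{k-1})$. Let $\bar\nu_k$ be their empirical measure.
\item \emph{Selection.} If $\bar\nu_k$ passes the test, set $\nu_k=\bar\nu_k$. Otherwise, replace the cloud by one whose empirical measure $\nu_k$ passes it.
\item \emph{Correction.} Given the past, draw $x_k^1,\dots,x_k^N$ independently from $\Psi_k(\nu_k)$.
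\end{enumerate}
For $k\geq0$, the empirical measure of the $x_k^i$ is $\mu_k^N$, and the estimator is $\widehat X_k^N=\br{\mu_k^N}{\Id}$.

In the algorithm of \cite{hsl11}, used in \cite{FDHJ}, the replacement is found by repeating Step 1 until the test is passed. We allow any rule. This covers that loop, together with any way of completing it when it cannot terminate. A cloud that passes exists as soon as $\theta_k<z_k$, since $\rho_k$ then exceeds $\theta_k$ at some point.

\subsection{Near-optimality of the empirical mean}

\subsubsection{The problem}

We compare the optimal errors with
\[
e^{cond}_{k,N}(i_k)=E\big[\nm{X_k-\widehat X_k^N}^2\,\big|\,I_k=i_k\big],\qquad
e^{tot}_{k,N}=E\big[\nm{X_k-\widehat X_k^N}^2\big].
\]
The random numbers used by the filter are independent of the system, and the controls are functions of the information vector alone. Given $I_k=i_k$, the particles are therefore independent of $X_k$ and follow the algorithm with fixed data. We write $\nm{Z}_2=E[\nm{Z}^2\mid I_k=i_k]^{1/2}$.

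\subsubsection{The conditional MSE}

The following assumption concerns one value $i_k$. It is empty for $k=0$.

\begin{assumption}\label{as:cond}
For $1\leq l\leq k$, one has $0<\theta_l<z_l$ and $B_l:=\sup_x w(x)\rho_l(x)<\infty$.
\end{assumption}

Under this assumption, set $c_0=1$ and, for $1\leq l\leq k$,
\begin{equation}\label{eq:c}
L_l=\sqrt{B_l/\theta_l},\qquad c_l=L_l+\frac{(1+2L_l)B_l}{z_l-\theta_l}\,(1+c_{l-1}).
\end{equation}
The first lemma holds for every outcome of the algorithm. Its right-hand side does not involve the replacement cloud.

\begin{lemma}\label{lem:det}
Let $k\geq1$ and let Assumption~\ref{as:cond} hold. Then $\br{\Psi_k(\nu_k)}{w}\leq L_k^2$ and $\br{\mu_k}{w}\leq L_k^2$. Moreover, whenever $\nm{\psi}^2\leq w$ pointwise,
\begin{equation}\label{eq:det}
(z_k-\theta_k)\,\nm{\br{\Psi_k(\nu_k)-\mu_k}{\psi}}\leq
\nm{\br{\bar\nu_k-\mu_{k|k-1}}{\rho_k\psi}}+2L_k\,|\br{\bar\nu_k-\mu_{k|k-1}}{\rho_k}| .
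\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

\begin{lemma}\label{lem:err}
Under Assumption~\ref{as:cond}, for every $N\geq1$,
\[
\nm{\br{\mu_k^N-\mu_k}{\psi}}_2\leq c_k/\sqrt N
\]
for all $\psi$ with $\nm{\psi}\leq1$ and, if $k\geq1$, for all $\psi$ with $\nm{\psi}^2\leq w$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:err}.\end{proof}

\begin{theorem}\label{thm:cond}
Let $N\geq1$ and $k\geq1$. For a.a.\ $i_k$ at which Assumption~\ref{as:cond} holds,
\[
e^{cond}_{k,*}(i_k)\leq e^{cond}_{k,N}(i_k)\leq e^{cond}_{k,*}(i_k)+\frac{c_k^2}{N}<\infty .
\]
At time $0$, one has $e^{cond}_{0,N}=(1+1/N)\,e^{cond}_{0,*}$ in $[0,\infty]$. In both cases $e^{cond}_{k,N}(i_k)\to e^{cond}_{k,*}(i_k)$ as $N\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

\begin{remark}
Unlike \cite{FDHJ}, we need no bound on $K$, no assumption on the probability of acceptance and no minimal number of particles. By \eqref{eq:weighted} below, the bound also holds for the weighted mean $\br{\Psi_k(\nu_k)}{\Id}$ computed before resampling. As in \cite{FDHJ}, the constants are not uniform in time.
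\end{remark}

\subsubsection{The total MSE}

\begin{assumption}\label{as:tot}
For $1\leq l\leq k$, there are constants $\bar B_l<\infty$ and $\delta_l>0$ such that $B_l\leq\bar B_l$ and $\min(\theta_l,z_l-\theta_l)\geq\delta_l$ for a.a.\ $i_l$.
\end{assumption}

Let $\bar c_k$ be given by \eqref{eq:c} with $B_l$ replaced by $\bar B_l$, and with both $\theta_l$ and $z_l-\theta_l$ replaced by $\delta_l$. It does not depend on $i_k$.

\begin{theorem}\label{thm:tot}
Let $N\geq1$ and $k\geq1$. Under Assumption~\ref{as:tot},
\[
e^{tot}_{k,*}\leq e^{tot}_{k,N}\leq e^{tot}_{k,*}+\frac{\bar c_k^{\,2}}{N}<\infty .
\]
At time $0$, one has $e^{tot}_{0,N}=(1+1/N)\,e^{tot}_{0,*}$ in $[0,\infty]$. In both cases $e^{tot}_{k,N}\to e^{tot}_{k,*}$ as $N\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

We now recover the original inequalities. In \cite{FDHJ} it is assumed that $\gamma_l=\inf_{i_l}z_l>0$, and the filter is analysed with threshold $\gamma_l/2$ (see the proof of Lemma 5.2 there). The hypotheses of (a) and (b) below are contained in Assumptions 5.3 and 5.5 of that paper. Put $\nm{\phi_j}_{k,2}^2=\max(1,\br{\mu_0}{\phi_j^2},\dots,\br{\mu_k}{\phi_j^2})$.

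\begin{corollary}[{\cite[Theorems 5.3 and 5.5]{FDHJ}}]\label{cor:orig}
Suppose that $\gamma_l>0$ and $\theta_l=\gamma_l/2$ for all $l\geq1$. Let $k\geq0$ and $N\geq1$.

\emph{(a)} Suppose that $\rho_l$ and the $\rho_l\phi_j^2$ are bounded in $x$, for all $l\geq1$ and a.a.\ $i_l$. Then, with $C_{k,j}=c_k^2$, for a.a.\ $i_k$ and all $\epsilon>0$,
\[
e^{cond}_{k,*}\leq e^{cond}_{k,N}\leq(1+\epsilon)\,e^{cond}_{k,*}+\Big(1+\frac1\epsilon\Big)\frac{\sum_jC_{k,j}\nm{\phi_j}_{k,2}^2}{N}.
\]

\emph{(b)} Suppose that $\rho$ and the $\rho\phi_j^2$ are bounded in $(y,x)$. Then, with $C'_{k,j}=\bar c_k^{\,2}$, for all $0<q<1$,
\[
e^{tot}_{k,*}\leq e^{tot}_{k,N}\leq\Big(1+\frac1{N^q}\Big)e^{tot}_{k,*}+(1+N^q)\frac{\sum_jC'_{k,j}E[\nm{\phi_j}_{k,2}^2]}{N}.
\]
The right-hand side is finite if $X_0,\dots,X_k$ are square integrable, as in \cite[Assumption 5.4]{FDHJ}.

In each case the MSE of the filter converges to the optimal one.
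\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}
Assumption~\ref{as:tot} is restrictive, and so are the stronger hypotheses of \cite[Theorem 5.5]{FDHJ}: they force $X_k$ to be bounded for $k\geq1$. Indeed, given $I_{k-1}$, the density of $Y_k$ is $z_k$, viewed as a function of $y_k$. It is at least $2\delta_k$ almost everywhere on $S=\{z_k>0\}$, so $S$ has Lebesgue measure at most $1/(2\delta_k)$. For $\mu_{k|k-1}$-a.a.\ $x$, this gives
\[
1=\int_S\rho(y,x)\,\mathrm dy\leq\frac{\bar B_k}{2\delta_k\,w(x)} .
\]
Models with nondegenerate Gaussian state noise are thus outside both total MSE theorems. Assumption~\ref{as:cond} concerns a single record of observations and does not force the state to be bounded.
\end{remark}

\section{Conclusion}

When the likelihood decays quadratically and the threshold is positive and below the predictive likelihood, one pointwise inequality reduces the filter with selection to the classical estimate for bounded functions. At each fixed time $k\geq1$, this gives an excess conditional MSE of order $1/N$. The bound holds for every $N$, so it integrates directly to the total MSE when the hypotheses are uniform. The decomposition of the coupled problem rests only on the fact that the estimate does not enter the dynamics.

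\appendix

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

If $\nu$ passes the test, then $\br{\Psi_k(\nu)}{w}=\br{\nu}{\rho_kw}/\br{\nu}{\rho_k}\leq B_k/\theta_k=L_k^2$. Both $\nu_k$ and $\mu_{k|k-1}$ pass it, which proves the first claim. By the Cauchy--Schwarz inequality, $m=\br{\Psi_k(\nu_k)}{\psi}$ and $m_*=\br{\mu_k}{\psi}$ then have norm at most $L_k$. Write $\Delta=\bar\nu_k-\mu_{k|k-1}$.

If $\bar\nu_k$ fails the test, then $z_k-\theta_k\leq|\br{\Delta}{\rho_k}|$. Multiplying by $\nm{m-m_*}\leq2L_k$ gives \eqref{eq:det}.

If $\bar\nu_k$ passes it, then $\br{\bar\nu_k}{\rho_k\psi}=m\br{\bar\nu_k}{\rho_k}$. Since $\br{\mu_{k|k-1}}{\rho_k\psi}=z_km_*$, we get
\[
z_k(m-m_*)=\br{\Delta}{\rho_k\psi}-m\br{\Delta}{\rho_k}.
\]
Taking norms gives \eqref{eq:det} again. \qed

\section{Proof of Lemma~\ref{lem:err}}\label{app:err}

We use the basic Monte Carlo bound. Let $N$ points be independent given the past, let $\lambda$ be the average of their conditional laws, and let $\lambda^N$ be their empirical measure. Conditional variances add, and each is at most the corresponding second moment. Hence, for a constant $M$,
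\begin{equation}\label{eq:mc}
\br{\lambda}{\nm{\varphi}^2}\leq M^2\ \text{almost surely}\quad\Longrightarrow\quad\nm{\br{\lambda^N-\lambda}{\varphi}}_2\leq M/\sqrt N .
\end{equation}
This proves the case $k=0$.

Let $k\geq1$ and assume the result at time $k-1$ for functions bounded by $1$. In Step 1, the average of the conditional laws is $\mu_{k-1}^NK_k$, because the columns of $(a_{ij})$ sum to $1$. If $\nm{\varphi}\leq B_k$, then $\nm{K_k\varphi}\leq B_k$, so \eqref{eq:mc} and the induction hypothesis give
\[
\nm{\br{\bar\nu_k-\mu_{k|k-1}}{\varphi}}_2\leq
\nm{\br{\bar\nu_k-\mu^N_{k-1}K_k}{\varphi}}_2+\nm{\br{\mu^N_{k-1}-\mu_{k-1}}{K_k\varphi}}_2
\leq\frac{B_k(1+c_{k-1})}{\sqrt N}.
\]
Now let $\nm{\psi}^2\leq w$, which includes the case $\nm{\psi}\leq1$. Since $w\geq1$, both $\rho_k$ and $\rho_k\psi$ are bounded by $B_k$. Therefore \eqref{eq:det} yields
\begin{equation}\label{eq:weighted}
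\nm{\br{\Psi_k(\nu_k)-\mu_k}{\psi}}_2\leq\frac{(1+2L_k)B_k}{z_k-\theta_k}\,\frac{1+c_{k-1}}{\sqrt N}.
\end{equation}
Finally, $\br{\Psi_k(\nu_k)}{w}\leq L_k^2$, so \eqref{eq:mc} applied to Step 3 gives $\nm{\br{\mu_k^N-\Psi_k(\nu_k)}{\psi}}_2\leq L_k/\sqrt N$. The two bounds add up to $c_k/\sqrt N$. \qed

\section{Proof of Theorems~\ref{thm:cond} and~\ref{thm:tot}}\label{app:thm}

Given $I_k=i_k$, the state $X_k$ has law $\mu_k$ and is independent of $\widehat X_k^N$. When $\mu_k$ has a finite second moment, we may thus take $a=\widehat X_k^N$ in \eqref{eq:pyth} and average over the particles:
\[
e^{cond}_{k,N}(i_k)=e^{cond}_{k,*}(i_k)+\nm{\br{\mu_k^N-\mu_k}{\Id}}_2^2 .
\]
For $k\geq1$, Lemma~\ref{lem:det} gives $e^{cond}_{k,*}\leq\br{\mu_k}{w}\leq L_k^2<\infty$, and Lemma~\ref{lem:err} with $\psi=\Id$ bounds the last term by $c_k^2/N$. For $k=0$, the last term is the variance of a mean of $N$ independent samples, namely $e^{cond}_{0,*}/N$. If $\mu_0$ has infinite second moment, both errors are infinite. This proves Theorem~\ref{thm:cond}.

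Under Assumption~\ref{as:tot}, $c_k\leq\bar c_k$ and $L_k^2\leq\bar B_k/\delta_k$ for a.a.\ $i_k$. Integrating over $i_k$ proves Theorem~\ref{thm:tot}. \qed

\section{Proof of Corollary~\ref{cor:orig}}\label{app:cor}

We have $B_l\leq\sup_x\rho_l+\sum_j\sup_x\rho_l\phi_j^2$ and $z_l-\theta_l\geq\theta_l=\gamma_l/2$. So Assumption~\ref{as:cond} holds for a.a.\ $i_k$ in case (a), and Assumption~\ref{as:tot} holds with $\delta_l=\gamma_l/2$ in case (b). Put $S_k=\sum_j\nm{\phi_j}_{k,2}^2$. Since $S_k\geq1$ and $S_0\geq e^{cond}_{0,*}$, Theorem~\ref{thm:cond} gives, for every $k\geq0$,
\[
e^{cond}_{k,*}\leq e^{cond}_{k,N}\leq e^{cond}_{k,*}+c_k^2S_k/N .
\]
This implies (a), and it implies (b) after integration, using $c_k\leq\bar c_k$. Finiteness follows from $e^{tot}_{k,*}\leq E[S_k]\leq n_x+\sum_{l\leq k}E\nm{X_l}^2$. Convergence is part of Theorems~\ref{thm:cond} and~\ref{thm:tot}. \qed

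\end{document}
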